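\documentclass[runningheads]{llncs}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsfonts,amssymb}

\begin{document}

\spnewtheorem{assumption}{Assumption}{\bfseries}{\itshape}

\title{Priority Lotteries in Closed Non-atomic Resource Allocation Games}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Can queues allocate resources more efficiently by treating identical players
unequally? In the closed nonatomic games of Courcoubetis and Dimakis, all
players wait equally long for a unit of a resource, and the price of anarchy
is 2 for one player type and infinite for several. We let a lottery place the
players in $k$ tiers, with the delays of each tier scaled by a fixed factor.
For one player type, the least price of anarchy of such a scheme is
$1/(1-(1+1/k)^{-k})$, which decreases to $e/(e-1)\approx1.58$. It is attained
by a unique scheme, which uses neither payments nor any data of the game. The
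limit cannot be improved even if every player's delay per unit of resource is
chosen with full knowledge of the game.

For several types, the same scheme gives the same bound for the Nash welfare
of expected rewards. The bound also holds for the total reward, up to an
arbitrarily small loss, if delays are further scaled by type-dependent factors
computed from the game.
\end{abstract}

\section{Introduction}

Ride-hailing and crowdsourcing platforms often have more workers than
attractive jobs, and the workers then queue for them. A platform that leaves
rewards unchanged can still decide who is served first. Among identical
workers this decision may seem only to shift delay from one person to another.
But workers who face different delays choose different activities, so it also
changes how much they produce together. We ask how much efficiency can be
guaranteed in this way.

Our setting is the closed resource allocation game of Courcoubetis and
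Dimakis~\cite{cd}. A fixed mass of players repeatedly choose activities, which
take time, use resources and pay rewards. Each unit of a resource requires a
ticket, and the wait for a ticket is the same for everybody. Players maximize
their reward per unit time, waiting included. It is shown in~\cite{cd} that
the price of anarchy, the worst ratio of optimal to equilibrium total reward,
is 2 when the players are of one type and infinite otherwise.

Two small games show what priorities can do. In both, the player mass is 1 and
tickets for a single resource are issued at rate 1. In the first, activity~1
uses a ticket, takes no time and pays 1, while activity~2 uses no ticket,
takes unit time and pays 1. The optimal total reward is 2. In equilibrium
everybody queues, the wait for a ticket is 1, and the total reward is 1. Now
give a small fraction $\epsilon$ of the players strict priority. They take all
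the tickets, the others turn to activity~2, and the total reward rises to
$2-\epsilon$.

In the second game, activity~1 pays only $\epsilon$, and activity~2 also uses
a ticket. They are a hasty and a careful way of doing the same job, and the
optimal total reward is 1. Under equal treatment the wait is
$\epsilon/(1-\epsilon)$, which makes the players indifferent, and the total
reward is $1-\epsilon$. Under the same strict priority as before, the
privileged players wait $\epsilon$ per ticket. Haste earns them 1 per unit
time, and care only $1/(1+\epsilon)$. They spend every ticket on activity~1,
and the total reward falls to $\epsilon$.

Is there a milder form of priority which improves on the factor 2 in all games
at once? There is. If $2/7$ of the players wait half as long as the rest, the
price of anarchy for one player type becomes $9/5$. More generally, take $k$
tiers, let tier $s$ wait $s$ times as long as tier 1, and make its size
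proportional to $(1+1/k)^s-1$. Put
\begin{equation}
\label{eq:rho}
\rho_k=\frac{1}{1-(1+1/k)^{-k}},\qquad\text{so that}\quad
\rho_1=2,\quad\rho_2=\frac95,\quad\rho_3=\frac{64}{37},\quad
\rho_k\downarrow\frac{e}{e-1}.
\end{equation}
We prove the following for games in which every type can earn a positive
reward and every activity needs time or resources. The resource and balance
constraints are otherwise arbitrary.
\begin{enumerate}
\item For one player type, this scheme has price of anarchy $\rho_k$. Every
other scheme with $k$ tiers and proportional delays has a strictly larger one
(Corollary~\ref{cor:upper} and Theorem~\ref{thm:lower}).
\item For any number of types, it loses at most a factor $\rho_k$ in Nash
welfare, the geometric mean of the players' expected rewards. If delays may
also be scaled by type, using the solution of one linear program, it loses at
most $(1+\epsilon)\rho_k$ in total reward, for any $\epsilon>0$
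(Corollary~\ref{cor:upper}).
\item A designer who knows the game and sets each player's delay per ticket at
will cannot guarantee a factor below $e/(e-1)$, even with one type and one
resource (Theorem~\ref{thm:tailored}).
\end{enumerate}

The idea of regulating identical customers by random priorities is due to
Haviv and Oz~\cite{havivoz}, whose work is the closest to ours. They show that
a random preemptive priority, drawn before a customer decides whether to join
an unobservable $M/M/1$ queue, induces the optimal joining rate. Our first
game behaves similarly. The second shows that strict priority can fail once
players also choose how to use the resource. Service orders which induce
optimal joining of an observable queue are studied in~\cite{hassin,scarsini},
and Castro et al.~\cite{castro} randomize dispatch in a queue of drivers to
discourage cherry-picking. These works concern a single queue. In selfish
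routing, priorities are studied in~\cite{farzad}, and priced priorities
in~\cite{lanes}. For closed games, efficiency has been improved through
resource prices~\cite{cd} and, in ride-hailing, through the matching
radius~\cite{li}.

A scheme fixed before the game is known is a coordination mechanism in the
sense of~\cite{ckn}. Gairing~\cite{gairing} obtains an improvement from 2 to
$e/(e-1)$ in covering games, by redesigning the payoffs. The number $1/\rho_k$
is also the optimal deterministic ratio for online $b$-matching with $b=k$,
found by Kalyanasundaram and Pruhs~\cite{kp}, and geometric weights are
familiar from that literature. Our proofs do not use these results.

Section~\ref{sec:model} defines the game and Section~\ref{sec:examples} gives
examples. The results are proved in Section~\ref{sec:results}, and their scope
is discussed in Section~\ref{sec:discussion}.

\section{A Resource Allocation Game with Priorities}
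\label{sec:model}

We use the data of~\cite{cd}. There are $I$ resources, supplied at rates
$b=(b_i)$ with $b_i>0$, and $J$ activities. Type $l=1,\ldots,L$ has mass
$d_l>0$, rewards $c_l\in\mathbb{R}^J$, durations $t_l\in\mathbb{R}_+^J$ and
resource requirements $A_l\in\mathbb{R}_+^{I\times J}$. Its activity rates
must lie in the cone $C_l=\{x\in\mathbb{R}_+^J:H_lx=0\}$, where the matrix
$H_l$ describes balance constraints, such as conservation of flow. We measure
activity rates \emph{per unit of player mass}, and write $d=\sum_ld_l$. The
following is assumed throughout.

\begin{assumption}
\label{as:basic}
For each type $l$, some $x\in C_l$ has $c_l^Tx>0$, and every activity has a
positive duration or uses a positive amount of some resource.
\end{assumption}

\begin{definition}
An allocation $(x_l)$ is \emph{feasible} if $x_l\in C_l$ and $t_l^Tx_l\le1$
for all $l$, and $\sum_ld_lA_lx_l\le b$. The \emph{optimal reward} $W^*$ is
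the maximum of $\sum_ld_lc_l^Tx_l$ over feasible allocations.
\end{definition}

In~\cite{cd} the time constraint is an equality. Allowing idleness can only
raise $W^*$, and the allocations used in our lower bounds involve no idleness.

A \emph{$k$-tier scheme} consists of delay factors
$0<\theta_1<\cdots<\theta_k$ and shares $m_1,\ldots,m_k>0$ with sum 1. Before
play begins, a lottery assigns a fraction $m_s$ of every type to tier $s$, and
each player learns his or her tier. Resource $i$ has a nominal delay
$\delta_i$, determined in equilibrium, and a player of tier $s$ waits
$\theta_s\delta_i$ for each of its tickets. Only the ratios of the $\theta_s$
matter, so we normalize $\theta_k=1$. We also allow \emph{type weights}
$\omega_l>0$, which divide the delays of type $l$. Unless weights are
mentioned, they all equal 1, and the scheme needs no information about the
players.

\begin{definition}
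\label{def:eq}
Rates $x=(x_{ls})$ and nominal delays $\delta\in\mathbb{R}_+^I$ form an
\emph{equilibrium} if:
\begin{enumerate}
\item for each $l$ and $s$, $x_{ls}$ maximizes $c_l^Tx$ over $x\in C_l$
subject to $v_{ls}^Tx\le1$, where
\[
v_{ls}=t_l+\frac{\theta_s}{\omega_l}A_l^T\delta;
\]
\item $\sum_{l,s}d_lm_sA_lx_{ls}\le b$;
\item $\delta_i=0$ whenever the $i$-th inequality in condition 2 is strict.
\end{enumerate}
We write $r_{ls}=c_l^Tx_{ls}$ for the reward rate of type $l$ in tier $s$,
$u_l=\sum_sm_sr_{ls}$ for its expectation over the lottery, and
$W=\sum_ld_lu_l$ for the total reward.
\end{definition}

For $k=1$ and unit weights this is the equilibrium of~\cite{cd}, with idleness
allowed. Proportional delays are the fluid idealization of Kleinrock's
delay-dependent priorities~\cite{kleinrock}; see also~\cite{dovrolis}. Each
ticket goes to the request with the largest ratio of elapsed wait to delay
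factor. In a fluid steady state, all requests for resource $i$ are served when
this ratio reaches a common level $\delta_i$. Nobody has to compute $\delta$.

The \emph{price of anarchy} of a scheme is the supremum of $W^*/W$ over games
with one player type. With $q=1+1/k$, we denote by $\mathcal{S}_k$ the scheme
\begin{equation}
\label{eq:scheme}
\theta_s=\frac sk,\qquad m_s=\frac{q^s-1}{Z},\qquad Z=\sum_{s=1}^k(q^s-1).
\end{equation}
Thus $\mathcal{S}_2$ has $\theta=(1/2,1)$ and $m=(2/7,5/7)$.

\section{Examples}
\label{sec:examples}

\subsection{Ride-hailing}

Take the three-region system of~\cite[Example~1]{cd} with a mass 4 of drivers.
Customers appear at unit rate in each of two outer regions and travel to the
center. A round trip takes two units of time, and the fares are 2 in one
region and 1 in the other. Serving all customers yields $W^*=3$. Under equal
treatment, all drivers wait two units of time for the higher fare. Each earns
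$1/2$ per unit time, so $W=2$.

Under $\mathcal{S}_2$ the nominal delay for the higher fare is still 2. The
fast tier has mass $8/7$ and waits only one unit, so it serves these customers
at rate $8/21$. The remaining rate $13/21$ occupies a mass $52/21$ of the slow
tier, whose total mass is $60/21$. The other slow drivers serve the low-fare
region, and $W=2+4/21$. Fast drivers now earn $2/3$ per unit time, while slow
drivers still earn $1/2$.

\subsection{Crowdsourcing}

\begin{example}
\label{eg:types}
In~\cite[Example~2]{cd}, tasks of unit duration arrive at rate 1. A unit mass
of workers earn $1/\epsilon>1$ per task, and a mass $1/\epsilon$ of workers
earn 1 per task. Under any scheme with unit weights, the two types perform
tasks at the same rate per worker. Hence $W=2/(1+\epsilon)$, whereas
$W^*=1/\epsilon$. With several types, therefore, no bound on the total reward
is possible without type weights. This is why our guarantee for unit weights
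concerns Nash welfare, whose ratios do not depend on the scale of each type's
rewards.
\end{example}

\begin{example}
\label{eg:tight}
Tasks arrive at rate $8/7$ for a unit mass of workers. A worker can earn one
unit of reward by hasty work, by careful work, or outside the platform. The
time and the number of tasks needed are respectively
\[
(0,\,2/3),\qquad(1/9,\,4/9),\qquad(5/9,\,0).
\]
Under $\mathcal{S}_2$ there is an equilibrium with $\delta=1$. The fast tier
works hastily and earns 3, the slow tier works carefully and earns $9/5$, and
each tier uses half the tasks. So $W=15/7$. Careful work at rate $18/7$,
together with outside work at rate $9/7$, is feasible and yields $27/7$. The
ratio is $9/5$, the largest that Corollary~\ref{cor:upper} permits.

Equal treatment gives $\delta=5/8$ and $W=18/7$ here. The lottery improves the
worst case, but it need not improve every game.
\end{example}

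\section{Main Results}
\label{sec:results}

\subsection{Equilibrium}

By Assumption~\ref{as:basic}, the maximum in condition 1 of
Definition~\ref{def:eq} is positive. Since $C_l$ is a cone, rescaling shows
that a point $x_{ls}\in C_l$ attains it if and only if
\begin{equation}
\label{eq:br}
v_{ls}^Tx_{ls}=1\qquad\text{and}\qquad
c_l^Tx\le r_{ls}\,v_{ls}^Tx\quad\text{for all }x\in C_l.
\end{equation}

Each tier of each type can be regarded as a type in the sense of~\cite{cd},
with its mass and durations multiplied by $\omega_l/\theta_s$. The next
proposition is the potential function characterization
of~\cite[Theorem~1]{cd} after this change of variables. A related program
describes Fisher markets with transaction costs~\cite{cdk}. We include the
proof for completeness.

\begin{proposition}
\label{prop:eq}
For any scheme and weights, the equilibrium rates are the maximizers of
\begin{equation}
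\label{eq:potential}
\sum_{l,s}\frac{d_lm_s\omega_l}{\theta_s}
\left[\log(c_l^Tx_{ls})-t_l^Tx_{ls}\right]
\end{equation}
over $x_{ls}\in C_l$ with $c_l^Tx_{ls}>0$, subject to
$\sum_{l,s}d_lm_sA_lx_{ls}\le b$. An equilibrium exists, and the rewards
$r_{ls}$ are the same in all equilibria.
\end{proposition}

\begin{proof}
The domain is nonempty by Assumption~\ref{as:basic} and $b>0$. On it, the
rates of activities which use resources are bounded, and all other activities
have positive duration. Thus $\|x_{ls}\|\le K(1+t_l^Tx_{ls})$ for a constant
$K$. Each bracket in~\eqref{eq:potential} is therefore bounded above, and
tends to $-\infty$ as $\|x_{ls}\|\to\infty$ or $c_l^Tx_{ls}\to0$. So a
maximizer exists. Strict concavity of the logarithm makes its rewards unique.

The objective is concave and the constraints are linear. Hence a feasible $x$
is optimal if and only if, for some multiplier $\delta\ge0$ satisfying
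condition 3, each $x_{ls}$ maximizes $\log(c_l^Tx)-v_{ls}^Tx$ on $C_l$. Such a
maximizer has $v_{ls}^Tx_{ls}=1$, by optimality along its ray, and so it
satisfies condition 1. Conversely, \eqref{eq:br} gives
\[
\log(c_l^Tx)-v_{ls}^Tx\le\log r_{ls}+\log(v_{ls}^Tx)-v_{ls}^Tx
\le\log r_{ls}-1,
\]
with equality at $x_{ls}$. \qed
\end{proof}

\subsection{Price of Anarchy}

All our efficiency guarantees follow from one inequality.

\begin{theorem}
\label{thm:upper}
Consider an equilibrium under $\mathcal{S}_k$ with any type weights, and put
$\alpha_l=d_l\omega_l/\sum_{l'}d_{l'}\omega_{l'}$. For every feasible
allocation $(x^*_l)$ whose rewards $u_l^*=c_l^Tx_l^*$ are all positive,
\[
\prod_l\left(\frac{u_l^*}{u_l}\right)^{\alpha_l}\le\rho_k.
\]
\end{theorem}

The proof compares each tier with the next faster one, which could imitate it.
If a tier waits a great deal, imitation saves much time, so the faster tier
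must earn much more. The lemma below turns these comparisons into a bound on
total nominal waiting. We use the notation
\[
g_s=1-q^{-s},\qquad P_s=\sum_{j=1}^sq^j=kq(q^s-1),\qquad
\kappa=\frac{Z}{P_k}=1-\frac{k}{P_k},
\]
and the identities
\begin{equation}
\label{eq:identities}
Zm_s=q^sg_s,\qquad kq^s(g_s-g_{s-1})=1,\qquad
kq^sg_{s-1}=P_{s-1},\qquad g_k=1/\rho_k.
\end{equation}

\begin{lemma}
\label{lem:key}
Let $r_1,\ldots,r_k>0$, and let $y_1\le k$ and $y_s\le k(1-r_s/r_{s-1})$ for
$s\ge2$. With the shares in~\eqref{eq:scheme}, put $u=\sum_sm_sr_s$ and
$Y=\sum_sm_sy_s$. Then
\begin{equation}
\label{eq:key}
\log\frac{\kappa\rho_ku}{r_k}\ge\kappa(1+Y)-1.
\end{equation}
\end{lemma}

\begin{proof}
Let $z_s=\log(g_sr_s)$. We have $Zm_1y_1\le(q-1)k=1$. For $s\ge2$,
\eqref{eq:identities} and $e^z\ge1+z$ give
\[
Zm_sy_s\le kq^s\left(g_s-g_{s-1}e^{z_s-z_{s-1}}\right)
\le1-P_{s-1}(z_s-z_{s-1}).
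\]
Adding these inequalities and summing by parts,
\begin{equation}
\label{eq:parts}
ZY\le k+\sum_{s=1}^kq^sz_s-P_kz_k.
\end{equation}
By Jensen's inequality,
\[
\frac{1}{P_k}\sum_sq^sz_s
\le\log\left(\frac{1}{P_k}\sum_sq^sg_sr_s\right)=\log(\kappa u).
\]
Dividing~\eqref{eq:parts} by $P_k$ now gives
$\kappa Y\le1-\kappa+\log(\kappa u)-z_k$. This is~\eqref{eq:key}, because
$z_k=\log(r_k/\rho_k)$. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:upper}]
Fix a type $l$, and put
\[
y_{ls}=\frac{\delta^TA_lx_{ls}}{\omega_l},\qquad
Y_l=\sum_sm_sy_{ls},\qquad
Y_l^*=\frac{\delta^TA_lx_l^*}{\omega_l}.
\]
By~\eqref{eq:br}, $t_l^Tx_{ls}+(s/k)y_{ls}=1$, so $y_{ls}\le k/s$. For
$s\ge2$, apply the inequality in~\eqref{eq:br} for tier $s-1$ to the point
$x_{ls}$:
\begin{equation}
\label{eq:imitate}
r_{ls}\le r_{l,s-1}\left(t_l^Tx_{ls}+\frac{s-1}{k}y_{ls}\right)
=r_{l,s-1}\left(1-\frac{y_{ls}}{k}\right).
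\end{equation}
Thus Lemma~\ref{lem:key} applies to type $l$.

Next apply~\eqref{eq:br} for tier $k$ to $x_l^*$. This gives
\begin{equation}
\label{eq:benchmark}
u_l^*\le r_{lk}(1+Y_l^*).
\end{equation}
Since $\log z\le z-1$, it follows that
$\log(\kappa u_l^*/r_{lk})\le\kappa(1+Y_l^*)-1$. Subtracting~\eqref{eq:key},
\[
\log\frac{u_l^*}{\rho_ku_l}\le\kappa\,(Y_l^*-Y_l).
\]
Multiply by $d_l\omega_l$ and sum over $l$. The right-hand side is then
nonpositive, because feasibility of $(x_l^*)$ and conditions 2 and 3 give
\begin{equation}
\label{eq:clearing}
\sum_ld_l\omega_lY_l^*\le\delta^Tb=\sum_ld_l\omega_lY_l.
\end{equation}
Hence $\sum_l\alpha_l\log(u_l^*/u_l)\le\log\rho_k$. \qed
\end{proof}

\begin{corollary}
\label{cor:upper}
The following hold in equilibrium under $\mathcal{S}_k$.
\begin{enumerate}
\item With one player type, $W^*\le\rho_kW$. Moreover, the players of every
tier earn more than $W^*/(3d)$.
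\item With any number of types and unit weights, the Nash welfare
$\prod_lu_l^{d_l/d}$ is at least $1/\rho_k$ times that of any feasible
allocation with positive rewards.
\item With any number of types and any $\epsilon>0$, there are type weights,
depending on the game, for which $W^*\le(1+\epsilon)\rho_kW$. If an optimal
allocation has all rewards $u_l^*$ positive, the weights $\omega_l=u_l^*$ give
$W^*\le\rho_kW$.
\end{enumerate}
\end{corollary}

\begin{proof}
The first claim of part 1, and part 2, are Theorem~\ref{thm:upper} with unit
weights. For the second claim of part 1 we drop the type index. The sequence
$m_s/s$ is increasing, since $q^s-1$ is convex in $s$ and vanishes at 0.
Chebyshev's sum inequality gives $1=\sum_sm_s\ge\frac{k+1}{2}\sum_sm_s/s$. As
$y_s\le k/s$, we obtain $Y\le2k/(k+1)<2$. Then~\eqref{eq:benchmark}
and~\eqref{eq:clearing} give $W^*/d<3r_k$, and $r_s\ge r_k$ for all $s$
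by~\eqref{eq:imitate}.

For part 3, take a feasible allocation with positive rewards $u_l^*$ and total
reward $V$, and set $\omega_l=u_l^*$. Then $\alpha_l=d_lu_l^*/V$, and the
inequality of arithmetic and geometric means gives
\[
\frac WV=\sum_l\alpha_l\frac{u_l}{u_l^*}
\ge\prod_l\left(\frac{u_l}{u_l^*}\right)^{\alpha_l}\ge\frac1{\rho_k}.
\]
No type has a negative reward in an optimal allocation, since it could idle
instead. By Assumption~\ref{as:basic}, some feasible allocation has all
rewards positive. Convex combinations of the two have positive rewards and
bring $V$ arbitrarily close to $W^*$. \qed
\end{proof}

\subsection{Optimality of the Scheme}

\begin{theorem}
\label{thm:lower}
The price of anarchy of $\mathcal{S}_k$ is $\rho_k$, and that of every other
$k$-tier scheme is strictly larger. The lower bounds hold already for games
with one resource and no balance constraints.
\end{theorem}

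We use a family of games which generalizes Example~\ref{eg:tight}. Fix a
$k$-tier scheme $(\theta,m)$ and a number $\sigma>0$. Put $\tau_0=0$,
$\tau_s=\sigma\theta_s$ and $\Delta_s=\tau_s-\tau_{s-1}$. Call
$\gamma=(\gamma_1,\ldots,\gamma_k)$ \emph{admissible} if, with $\gamma_0=0$,
the slopes $a_s=(\gamma_s-\gamma_{s-1})/\Delta_s$ satisfy $a_1>\cdots>a_k>0$.
The admissible vectors form an open set.

The game $G(\sigma,\gamma)$ has one type of unit mass, one resource, and $k+1$
activities, each with reward 1. From here on, $t_j$ denotes the duration of
activity $j$. Activity $j\le k$ uses $a_j$ tickets and has duration
$t_j=\gamma_j-\tau_ja_j$. The last activity has $a_{k+1}=0$ and
$t_{k+1}=\gamma_k$. The supply is
\[
b=\sum_{s=1}^k\frac{m_sa_s}{\gamma_s}.
\]
At a delay of $\eta$ per ticket, the least time needed to earn a unit of
reward is
\[
\phi(\eta)=\min_j\,(t_j+\eta a_j).
\]
This is the concave piecewise linear function through the points
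$(\tau_s,\gamma_s)$ which is constant after $\tau_k$. In particular
$t_j\ge\phi(0)=t_1=0$, and Assumption~\ref{as:basic} holds.

\begin{lemma}
\label{lem:family}
In $G(\sigma,\gamma)$, under the scheme $(\theta,m)$,
\[
W=\sum_{s=1}^k\frac{m_s}{\gamma_s},\qquad
W^*=\min_{1\le s\le k}\frac{1+\tau_sb}{\gamma_s}.
\]
\end{lemma}

\begin{proof}
At $\delta=\sigma$, tier $s$ waits $\tau_s$ per ticket, so performing activity
$s$ at rate $1/\gamma_s$ is a best response. These rates use exactly $b$.
They form an equilibrium, and $W$ is unique by Proposition~\ref{prop:eq}.

By linear programming duality, $W^*$ is the minimum of $\nu+\lambda b$ over
$\nu,\lambda\ge0$ with $\nu t_j+\lambda a_j\ge1$ for all $j$. Activities $k+1$
and 1 force $\nu>0$ and $\lambda>0$. Writing $\eta=\lambda/\nu$ gives
$W^*=\min_{\eta>0}(1+\eta b)/\phi(\eta)$. This ratio decreases on
$(0,\tau_1]$, increases after $\tau_k$, and is monotone between consecutive
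breakpoints. Its minimum is therefore attained at some $\tau_s$. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:lower}]
\emph{Step 1: a game with $W^*/W\ge1/\phi(1)$.} For each $\sigma>0$ choose
\begin{equation}
\label{eq:gamma}
\gamma_s=1-\prod_{j\le s}(1+\Delta_j)^{-1}.
\end{equation}
Then $a_s=1-\gamma_s$, so $\gamma$ is admissible and $W=1+b$.

Call activity $j$ \emph{tight} if $t_j+a_j=\phi(1)$. Let $\Sigma_+$ be the set
of $\sigma$ for which some tight activity has $a_j\ge bt_j$, and define
$\Sigma_-$ with the reverse inequality. The data of the game are continuous in
$\sigma$, so both sets are closed in $(0,\infty)$, and they cover it. If
$\tau_1>1$, activity 1 is tight and $\sigma\in\Sigma_+$. If $\tau_k<1$,
activity $k+1$ is tight and $\sigma\in\Sigma_-$. By connectedness there is a
$\sigma$ in both sets, which we now fix.

Some convex combination $(\bar t,\bar a)$ of the pairs $(t_j,a_j)$ of tight
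activities then satisfies $\bar a=b\bar t$. Since $\bar t+\bar a=\phi(1)$, we
have $\bar t=\phi(1)/(1+b)$. Performing this mixture at rate $1/\bar t$ uses
exactly the available time and tickets. Hence
\begin{equation}
\label{eq:ratio}
W^*\ge\frac{1+b}{\phi(1)}=\frac{W}{\phi(1)}.
\end{equation}

\emph{Step 2: the bound and the delay factors.} If $\tau_k<1$, then
\[
1-\phi(1)=\prod_{j\le k}(1+\Delta_j)^{-1}\ge(1+\tau_k/k)^{-k}>q^{-k}.
\]
Otherwise let $s$ satisfy $\tau_{s-1}<1\le\tau_s$, and put
$h=1-\tau_{s-1}>0$. Then $\phi(1)=\gamma_s-a_s(\tau_s-1)=1-a_s\tau_s$, so
\[
1-\phi(1)=\frac{\tau_s}{\tau_s+h}\prod_{j<s}(1+\Delta_j)^{-1}
\ge\frac{1}{1+h}\prod_{j<s}(1+\Delta_j)^{-1}\ge q^{-k}.
\]
The last step is the inequality of arithmetic and geometric means: the numbers
$\Delta_1,\ldots,\Delta_{s-1},h$, padded with $k-s$ zeros, have sum 1.
Equality throughout requires $\tau_s=1$, $s=k$ and $\Delta_j=1/k$ for all $j$.

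By~\eqref{eq:ratio}, every $k$-tier scheme has price of anarchy at least
$\rho_k$. Together with Corollary~\ref{cor:upper}, this determines the price
of anarchy of $\mathcal{S}_k$. Also, a scheme can attain $\rho_k$ only if
$\theta_s=s/k$ and the $\sigma$ fixed in Step 1 equals 1.

\emph{Step 3: the shares.} Suppose a scheme attains $\rho_k$. We may assume
$k\ge2$. By Step 2, $\tau_s=\theta_s=s/k$, and~\eqref{eq:gamma} is the vector
$g=(g_s)$, with slopes $a_s=q^{-s}$. Keep $\sigma=1$ and let $\gamma$ vary. By
Lemma~\ref{lem:family},
\[
\frac{W^*}{W}=R(\gamma)=\min_{1\le j\le k}R_j(\gamma),\qquad
R_j(\gamma)=\frac{1+bj/k}{\gamma_jW},
\]
where $b=k\sum_sm_s(1-\gamma_{s-1}/\gamma_s)$ and $W=\sum_sm_s/\gamma_s$.
By~\eqref{eq:ratio}, $R(g)=R_k(g)=\rho_k$. So $g$ maximizes $R$ over the
admissible vectors.

At $\gamma=g$, the line $\eta\mapsto(1+\eta b)/W^*$ lies above $\phi$ and
touches it at 1. It cannot also touch at $j/k$ with $j\le k-2$, because $\phi$
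is concave and has a kink at $(k-1)/k$. Therefore $R=\min(R_{k-1},R_k)$ near
$g$.

Put $p_s=m_s/g_s$, and let $\partial_s$ denote the derivative in $\gamma_s$ at
$g$. For $s<k$, the identity $kg_{s-1}+1=(k+1)g_s$ gives
\[
\partial_sW=-\frac{p_s}{g_s}<0,\qquad
\partial_s(b-W)=p_s\frac{kg_{s-1}+1}{g_s}-kp_{s+1}=k(qp_s-p_{s+1}).
\]
At $g$ we have $W=1+b$. Hence for $s<j$, with
$\beta_j=(1+b)/(k/j+b)\in(0,1]$,
\begin{equation}
\label{eq:derivative}
(1+b)\,\partial_s\log R_j
=\beta_jk(qp_s-p_{s+1})-(1-\beta_j)\,\partial_sW.
\end{equation}
If $qp_s>p_{s+1}$ for some $s\le k-2$, a small increase in $\gamma_s$ would
raise both $R_{k-1}$ and $R_k$, which is impossible. So $p_sq^{-s}$ is
nondecreasing for $1\le s\le k-1$. Consequently, at $g$,
\[
\frac{b}{1+b}=\frac{\sum_{s\le k}p_sq^{-s}}{\sum_{s\le k}p_s}
\le\frac{\sum_{s<k}p_sq^{-s}}{\sum_{s<k}p_s}
\le\frac{k-1}{P_{k-1}}<\frac{1}{q^k-1}=\frac{a_k}{g_k}.
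\]
The first inequality drops the smallest value from a weighted average. The
second is Chebyshev's sum inequality for the sequences $p_sq^{-s}$ and $q^s$.
The third holds because $P_{k-1}-(k-1)(q^k-1)=q^k-2>0$. It follows that
\[
\frac{R_{k-1}(g)}{R_k(g)}
=\frac{1-b/(k(1+b))}{1-a_k/(kg_k)}>1.
\]
Thus $R=R_k$ near $g$, and all derivatives of $R_k$ vanish at $g$. Since
$\beta_k=1$, \eqref{eq:derivative} gives $p_{s+1}=qp_s$ for every $s<k$. So
$m_s$ is proportional to $q^sg_s=q^s-1$, and the scheme is $\mathcal{S}_k$.
\qed
\end{proof}

In Theorem~\ref{thm:lower} the game is chosen after the scheme. We now reverse
the order and give the designer more power. Each player may be assigned an
arbitrary delay per ticket, or be excluded, and delays may be imposed even
when tickets go unused. We require only that the admitted players maximize
their reward rates at their assigned delays, and that total consumption does
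not exceed the supply. Call the result a \emph{delay-induced outcome}.

\begin{theorem}
\label{thm:tailored}
For every $\epsilon>0$ there is a game with one type, one resource and no
balance constraints in which the total reward $W$ of every delay-induced
outcome satisfies $W\le(1-1/e+\epsilon)W^*$.
\end{theorem}

\begin{proof}
Take $k\ge2$, a unit mass of players, and activities $j=1,\ldots,k$ with
reward 1 and
\[
a_j=q^{-j},\qquad t_j=1-(1+j/k)q^{-j}.
\]
The durations are nonnegative by Bernoulli's inequality, and
$t_k=1-2q^{-k}>0$. Let $b=a_k/t_k$. Performing activity $k$ at rate $1/t_k$ is
feasible, so
\[
W^*\ge\frac1{t_k}=\frac{1+b}{t_k+a_k}=\rho_k(1+b).
\]
A player with delay $\eta\ge0$ uses only activities which minimize
$t_j+\eta a_j$. For $j\ge2$, the expressions for $j-1$ and $j$ are equal at
$\eta=(j-1)/k$, and that for $j-1$ is smaller below this point. So a player
who uses activity $j$ has $\eta\ge(j-1)/k$, which is also true for $j=1$. For
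every activity used, therefore,
\[
t_j+\eta a_j\ge t_j+\frac{j-1}{k}a_j=1-qa_j.
\]
Multiplying by the player's rates $x_j$, summing, and using the time
constraint gives $\sum_jx_j\le1+q\sum_ja_jx_j$. This holds for excluded
players too. Integrating over all players,
\[
W\le1+qb\le q(1+b)\le\frac{q}{\rho_k}W^*.
\]
Finally, $q/\rho_k\to1-1/e$ as $k\to\infty$. \qed
\end{proof}

\section{Discussion}
\label{sec:discussion}

The factor 2 of~\cite{cd} has two sources: resources are rationed by waiting,
and everybody waits equally. Corollary~\ref{cor:upper} and
Theorem~\ref{thm:tailored} show that the first alone costs a factor $e/(e-1)$
in the worst case, whatever the number of types. With one type, knowledge of
the game does not improve this guarantee. With several types some knowledge is
needed to protect the total reward, as Example~\ref{eg:types} shows, but one
number per type is enough.

The lottery treats identical players equally before the draw and unequally
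after it. With one type, equal treatment guarantees each player half of the
optimal reward per player. Under $\mathcal{S}_k$ the guarantee is a fraction
$1/\rho_k$ in expectation, and more than one third after the least favorable
draw.

Our lower bounds concern rules under which a player's delay per ticket depends
neither on the number of tickets taken nor on their use. Quotas and prices
fall outside this class. For one type, limiting every player to the rates
$b/d$ attains the optimum. With several types, such equal quotas can lose a
factor $L$ in Nash welfare, for instance when $L$ types of equal mass each use
a different resource and activities take no time.

Like~\cite{cd}, we work with stationary fluid equilibria. We have not derived
them as limits of stochastic networks with delay-dependent priorities. Also,
our worst cases offer many ways of trading time against one resource. The best
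scheme for a narrower class, such as ride-hailing networks, remains to be
determined.

\end{document}
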